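\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Del}{\mathsf{Del}}
\newcommand{\home}{\mathsf{home}}
\newcommand{\Ot}{\widetilde{\mathcal O}}

\title{The Exact Exponent of R-max, and a Hybrid That Outperforms Both Parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R-max trusts its model of a state-action pair after $m$ samples. We determine its worst-case sample complexity as a function of this threshold. With $S$ states, $m=S^\alpha$, and a fixed small error tolerance, it is $S^{E(\alpha)}$ up to logarithmic factors, where $E(\alpha)=1+\alpha+\sum_{j\ge1}\max\{0,1-j\alpha\}$. Hence a threshold of $\sqrt S$ is as good as the classical linear one, and every positive power of $S$ gives a polynomial bound. With a logarithmic threshold, which would suffice given a simulator, R-max satisfies no polynomial bound at all. We then show that a hybrid of R-max and Delayed Q-learning, run with the thresholds of its parents, can beat both of them by a power of $S$ in the worst case.
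\end{abstract}

\section{Introduction}

A reinforcement learning algorithm for Markov decision processes (\textsc{mdp}s) is probably approximately correct (\textsc{pac}) if, with high probability, it is nearly optimal at all but polynomially many timesteps. The standard model-based example is R-max \cite{rmax,kakade}, and the standard model-free example is Delayed Q-learning \cite{delayed}. Each is governed by a threshold: the number of samples it collects before it revises a value.

Zehfroosh and Tanner \cite{ddq} joined the two, in the manner of Dyna \cite{dyna}, into Dyna-Delayed Q-learning (\textsc{ddq}). They proved that \textsc{ddq} meets the smaller of its parents' upper bounds. They also observed in an experiment that it beats both parents when the thresholds are set so that the parents tie. A minimum of two upper bounds cannot establish such an advantage. For that, one must know what each parent actually costs at a given threshold.

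The difficult parent is R-max. With $S$ states and $A$ actions, its classical analysis requires a threshold $m$ at least linear in $S$ and gives a bound of order $S^2A$ \cite{kakade,sll09}. Yet $m=\mathcal O(\log SA)$ samples per pair are enough to plan to a fixed accuracy when they come from a simulator \cite{aky}. Whether the dependence of R-max on $S$ can be improved is listed as open in \cite[Section 5.3.2]{sll06}, following \cite{kakade}. The general lower bounds are linear in $S$ \cite{sll09,lh}, and the linear upper bounds in \cite{delayed,mormax,zzj} concern other algorithms.

We prove that for every $\alpha>0$, every sufficiently small fixed tolerance, and all $m\ge S^\alpha$, the sample complexity of R-max is
\begin{equation}\label{eq:main}
\widetilde\Theta\Big(SAm\prod_{j\ge1}\max\big\{1,\;S/m^{j}\big\}\Big).
\end{equation}
This equals $S^2A$ throughout $\sqrt S\le m\le S$. Below $\sqrt S$ it grows, changing slope at each of $S^{1/3},S^{1/4},\dots$, and its exponent has no upper limit. So R-max is \textsc{pac} with an arbitrarily small power of $S$ as its threshold, and is not \textsc{pac} with any threshold $S^{o(1)}$.

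The product in \eqref{eq:main} measures nested overfitting. Exploration can leave the $m$ sampled successors of an action looking valuable while its other successors look worthless. Those $m$ states can owe their appeal to their own $m^2$ sampled successors, and so on until the states run out. The model then promises an easy route to unexplored territory, but the agent survives step $j$ of that route with probability only about $m^j/S$.

Few pairs can be overfit in this way, and a model-free update repairs each of them. We use this to show that a variant of \textsc{ddq}, with model-free threshold $m_1$ and model-based threshold $m_2$, makes $\Ot(SAm_2+Sm_1/m_2)$ mistakes. At $m_1=S$ and $m_2=\sqrt S$, both parents cost $S^2A$ and the hybrid costs $S^{3/2}A$.

Our upper bounds use the principle that a query with a short description cannot overfit, as developed in adaptive data analysis \cite{dwork,ladder}. The closest use of counting that we know in reinforcement learning is the union bound over visit profiles in \cite{zcld}, for an algorithm that keeps refreshing its model. The new step here is recursive: the fewer pairs overfit, the shorter the description of the value function becomes. Our lower bound builds an ordinary stationary \textsc{mdp} that uses the visit counters of R-max as memory. It records what R-max has sampled and stores the result in a Bloom filter \cite{bloom}.

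Section~\ref{sec:pre} fixes notation and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:pac} contains the analysis, and Section~\ref{sec:cmp} compares the hybrid with its parents. The lemmas are proved in the Appendix.

\section{Technical Preliminaries}\label{sec:pre}

An \textsc{mdp} has $S$ states, $A$ actions, deterministic rewards $R(s,a)\in[0,1]$, transition laws $P_{s,a}$, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. We write $P_{s,a}f$ for the expectation of $f$ at the next state, and omit $(s,a)$ when it is clear. The optimal values are $V^*$ and $Q^*$. The agent follows one infinite trajectory.

\begin{definition}[\cite{kakade}]
Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Timestep $t$ is a \emph{mistake} if the agent's expected discounted return from $t$ on, given the history, is below $V^*(s_t)-\epsilon$. The \emph{sample complexity} is the least $N$ such that, on every \textsc{mdp} of the given size, the agent makes at most $N$ mistakes with probability at least $1-\delta$. The agent is \textsc{pac} if $N$ is bounded by a polynomial in $S,A,H,1/\epsilon,1/\delta$.
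\end{definition}

The history includes the agent's current choice of policy. In asymptotic statements, $\epsilon,\delta,\gamma,\alpha$ are fixed, $S\to\infty$, and $10\le A\le S$. A tilde hides constants and powers of $\ln S$ that depend on the fixed quantities.

It is convenient to draw all transitions in advance. Each pair has an independent \emph{stack} of i.i.d.\ outcomes, and its $i$-th play reads the $i$-th entry. We let $\hat P_{s,a}$ be the empirical law of the first $m$ entries, whether or not they have been read.

The next lemma takes the place of the usual escape-event argument \cite{sll09}.

\begin{lemma}\label{lem:count}
Suppose that the history up to each timestep determines whether that timestep is \emph{flagged}. Let $\tau_t$ be the first flagged timestep at or after $t$, and let $h_t$ be the expectation of $\gamma^{\tau_t-t}$ given the history at $t$. For any $\zeta,\theta>0$, with probability at least $1-\delta/2$, either more than $\zeta$ timesteps are flagged or
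\[
|\{t:h_t>\theta\}|\le \frac{2H(\zeta+1)}{\delta\theta}.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:count}. \end{proof}

\section{R-max and the Hybrid Algorithm}\label{sec:alg}

We use the standard discounted form of R-max \cite{sll09}, with exact planning. A pair is \emph{known} once it has been played $m$ times. Given the set $K$ of known pairs, R-max solves
\begin{equation}\label{eq:rmax}
Q(s,a)=\begin{cases}R(s,a)+\gamma\hat P_{s,a}V,&(s,a)\in K,\\ H,&(s,a)\notin K,\end{cases}
\qquad V(s)=\max_aQ(s,a).
\end{equation}
It follows a deterministic greedy policy until $K$ changes. Ties may be broken in any way, and our bounds hold for every choice.

The hybrid has thresholds $m_1,m_2$ and step size $\epsilon_1=\epsilon/(10H)$. It starts with $Q\equiv H$, acts greedily, and lowers entries of $Q$ in two ways. Write $Q_t$ and $V_t=\max_aQ_t(\cdot,a)$ for the tables at the start of timestep $t$.

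\begin{description}
\item[Type-1 update.] A \emph{batch} consists of $m_1$ consecutive plays of one pair. The first play of the pair opens a batch. A later play opens one if none is open and the table has changed since the previous batch opened. When a batch ends, let $\bar u$ be the mean of its targets $R+\gamma V_t(s_{t+1})$. If $\bar u\le Q(s,a)-2\epsilon_1$, set $Q(s,a)\gets\bar u+\epsilon_1$.
\item[Type-2 update.] Let $\hat P$ use the first $m_2$ outcomes. At the end of each timestep, as long as some pair with at least $m_2$ plays has $R+\gamma\hat P_{s,a}V\le Q(s,a)-2\epsilon_1$, set $Q(s,a)\gets R+\gamma\hat P_{s,a}V+\epsilon_1$.
\end{description}

Setting $m_2=\infty$ gives Delayed Q-learning, and setting $m_1=\infty$ gives R-max with an approximate planner. The hybrid differs from the pseudocode of \cite{ddq} in two respects. Its model is frozen after $m_2$ samples, as in R-max. Also, its planner runs after type-1 updates and never raises a value, so that model-free corrections spread through the model. Our result on hybrids is for this variant.

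\section{PAC Analysis}\label{sec:pac}

\subsection{Upper bound for R-max}

Fix an integer $D\ge1$ and set
\[
\xi=\frac{\epsilon}{2(6H)^D},\quad \sigma=\frac\xi H,\quad J=\Big\lceil H\ln\frac1\sigma\Big\rceil,\quad
\iota=\ln\frac{8SAJ}{\sigma\delta},\quad \kappa=\frac{120\,\iota}{\sigma^2},\quad \Lambda=\frac m{9J\kappa}.
\]
Assume $\Lambda\ge1$. A pair \emph{overfits} a function $f$ if $|(\hat P_{s,a}-P_{s,a})f|>\xi$. We describe functions by listing corrections to value iteration in the true \textsc{mdp}.

\begin{definition}
A \emph{sketch} is a set of entries $(i,s,q)$, at most one for each $(i,s)$, where $0\le i<J$, $s$ is a state, and $q\in[0,H]$ is a multiple of $\xi$. Its \emph{iterates} are $G_0=0$ and
\[
G_{i+1}(s)=\begin{cases}q,&\text{if $(i,s,q)$ is an entry},\\ \max_a\big(R(s,a)+\gamma P_{s,a}G_i-\xi\big)_+,&\text{otherwise}.\end{cases}
\]
\end{definition}

The iterates of a given sketch lie in $[0,H]$ and do not depend on the samples. For real $k\ge1$ put $\rho(k)=\min\{1,km/S\}/\kappa$, and note that $\rho(k)\le\sigma/4$.

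\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, both of the following hold.
\begin{enumerate}
\item[(a)] For all $\ell\ge0$, each iterate of each sketch with at most $\ell$ entries is overfit by fewer than $(\ell+1)/(9J\Lambda)$ pairs.
\item[(b)] For all $k\ge1$ and all sets $U$ of states, fewer than $k$ pairs have both $\hat P_{s,a}(U)\ge\sigma$ and $P_{s,a}(U)\le\rho(k)$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:conc}. \end{proof}

Now fix any set $K$, the solution $V$ of \eqref{eq:rmax}, and a greedy policy $\pi$. Run $\pi$ in the true \textsc{mdp} from $s$ at time $0$, and let $\tau$ be the first time that it plays an unknown pair. Define
\[
h(s)=\mathbb E\,\gamma^\tau,\qquad W(s)=\mathbb E\sum_{t<\tau}\gamma^tR(s_t,a_t).
\]
Call $(\ell,\theta,e)$ \emph{feasible} if some sketch with at most $\ell$ entries has $G_J\le V$ everywhere and $V-G_J\le e$ on $\{h\le\theta\}$. The central lemma says that $V$ has a much shorter sketch on the states from which escape is rarer.

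\begin{lemma}\label{lem:compress}
On the event of Lemma~\ref{lem:conc}, the following hold for all $K$ and $\pi$.
\begin{enumerate}
\item[(a)] $V\ge V^*-2H\xi$.
\item[(b)] Let $(\ell,\theta,e)$ be feasible, with $0<\theta\le1$ and $e\ge\xi$. Let $k\ge1$ satisfy $\ell+1\le9J\Lambda k$, and put $\theta^+=\sigma\gamma\rho(k)\theta$. Then $(9Jk-1,\theta^+,6He)$ is feasible.
\item[(c)] If $k=1$ in (b), then $V-W\le6He$ on $\{h\le\theta^+\}$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:compress}. \end{proof}

\begin{theorem}\label{thm:upper}
If $\Lambda\ge S^{1/D}$, then with probability at least $1-\delta$ the number of mistakes of R-max is at most
\[
\frac{4HSAm}{\delta}\Big(\frac{\kappa}{\sigma\gamma}\Big)^{D}\prod_{j=1}^D\max\Big\{1,\frac S{\Lambda^j}\Big\}.
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:conc}, and fix $K$ and $\pi$. The triple $(S,1,\xi)$ is feasible: in the last round, give every state its value $V(s)$ rounded down to a multiple of $\xi$.

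Apply Lemma~\ref{lem:compress}(b) with $k=\Lambda^{j-1}$ for $j=D,D-1,\dots,1$. The first application is allowed because $S+1\le9J\Lambda^D$. The application with index $j$ produces $\ell+1=9J\Lambda^{j-1}$, which is what the next one requires. The last has $k=1$, so part (c) applies. Since $m\ge\Lambda$, we get $V-W\le(6H)^D\xi=\epsilon/2$ at every state with
\[
h(s)\le\theta^*:=\Big(\frac{\sigma\gamma}\kappa\Big)^D\prod_{j=1}^D\min\Big\{1,\frac{\Lambda^j}S\Big\}.
\]
By part (a), $W(s)\ge V^*(s)-\epsilon$ at these states.

Flag the plays of unknown pairs. There are at most $SAm$ of them. R-max keeps its policy until the next flagged timestep, so $h_t=h(s_t)$ for the current $K$ and $\pi$, and its expected return is at least $W(s_t)$. Every mistake therefore has $h_t>\theta^*$, and Lemma~\ref{lem:count} gives the bound.
\end{proof}

\subsection{Lower bound for R-max}

Two elementary cases come first.

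\begin{lemma}\label{lem:easy}
\begin{enumerate}
\item[(a)] If $\epsilon\le1/8$, there is an \textsc{mdp} on which R-max makes at least $(S-3)(A-1)m$ mistakes, and the hybrid at least $(S-3)(A-1)\min\{m_1,m_2\}$, almost surely.
\item[(b)] For each $C\ge1$, if $\epsilon\le1/(32C)$, $S$ is large and $m\le C\ln S$, there is an \textsc{mdp} on which R-max makes infinitely many mistakes with probability at least $0.9$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:easy}. \end{proof}

For the main construction, fix a depth $d\ge1$ and put
\[
M=Am,\qquad \chi=4^{-d}/100,\qquad p=10^{-3},\qquad L=\lceil C_1\ln S\rceil,\qquad n=\lfloor S/(C_2L)\rfloor,
\]
where $C_1,C_2$ are large constants depending on $d$. Assume $m\ge L$ and $m^d\le\chi n/4$.

All rewards will be below $1$, so known pairs have $Q<H$. The first $M$ visits to a state therefore play each action $m$ times. Call a state \emph{live} until these visits are complete, and \emph{spent} afterwards. A live state has $V=H$.

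\paragraph{Components.}
Only delay states give rewards. Unspecified actions and unspecified probability lead to $\home$, which is also the default exit and the initial state. Each use of $\Del$ is a fresh state.
\begin{itemize}
\item In a \emph{delay state} $\Del(r,\mu)$, each action pays $r$. It stays put with probability $1-\eta$, and otherwise moves to a destination drawn from $\mu$. Here $\eta>0$ is so small that the state will be absorbing in the model. We set $\home=\Del(0,\nu)$, with $\nu$ given below.
\item In a \emph{counter} with exit $s$, all actions lead to $\Del(0,s)$.
\item A \emph{valve} with input $s$ and exit $\mu$ has an action \textsf{probe} leading to $s$ and an action \textsf{pass} leading to $\Del(\frac{1+\gamma}2,\mu)$.
\item An \emph{inverter} has a counter as its input and at most two targets. Its action \textsf{probe} leads to the input with probability $p$, and to $\Del(0,s)$ with probability $1/10$ for each target $s$. Its action \textsf{pass} leads to $\Del(p/2,\home)$.
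\item A \emph{cell} with parameter $\phi\in(0,1]$ and continuation $s$ (by default $\home$) is a counter $c$ whose exit is a private valve, its \emph{switch}. The input of the switch is a private counter, its \emph{lock}. The exit of the switch is $s$ with probability $\phi$ and $c$ otherwise.
\end{itemize}
We will see that a spent valve or inverter probes exactly when its input is live. Once its lock is spent, a cell is used up by about $\phi M$ arrivals. An inverter with a live input spends its targets before it spends its input. Reading ``live'' as $1$, a cell thus computes the \textsc{nor} of the inputs of the inverters that target it.

\paragraph{Layers.}
There are sets of \emph{selectors} $Y_0=\{x\}$ and $Y_1,\dots,Y_d$, the latter of size $n$ each. The \emph{pool} $Y_{d+1}$ consists of $L$ tables, each of $B=\lceil4m^d/\chi\rceil$ buckets. Each bucket holds $b=2\lceil2n/(BL)\rceil$ cells of parameter $1$. Every $y\in Y_d$ is assigned one bucket in each table. For $0\le j\le d+1$ put
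\[
c_j=(\gamma^2/10)^{d+1-j}H,\qquad g_j=4^{-(d+1-j)},\qquad w_j=\sum_{i=j}^dg_i .
\]
A selector $y\in Y_j$ has three specified actions:
\begin{itemize}
\item \textsf{mark} leads to a private counter, the \emph{head} of $y$;
\item \textsf{quit} leads to $\Del(w_jc_j/(\gamma H),\home)$;
\item \textsf{proceed} leads with probability $1/10$ to a private state $z_y$, the \emph{spreader} of $y$.
\end{itemize}
The spreader has an action \textsf{spread}. For $j<d$ it leads to a uniform element of $Y_{j+1}$. For $j=d$ it leads to a uniform cell among the $Lb$ cells in the buckets of $y$. Its first $m$ outcomes are the \emph{samples of $y$}. Each spreader $z_y$ is the input of a valve $f_y$.

\paragraph{Recorders.}
Each selector $y\ne x$ has a recorder, which turns a single visit to $y$ into a reliable bit. It has three rows of cells.
\begin{itemize}
\item \emph{Markers} $u_1,\dots,u_L$ have parameter $\eta$. The head of $y$ exits to $u_1$, and $u_i$ continues to $u_{i+1}$ for $i<L$.
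\item \emph{Relays} $r_1,\dots,r_L$ have parameter $1$. Each continues to the next, and $r_L$ continues to $a_0$. For each $i$, an inverter has input $u_i$ and target $r_i$.
\item \emph{Amplifiers} $a_0,\dots,a_I$ have parameters $\min\{1,2^iL/(4M)\}$, where $I$ is the least even index with parameter $1$. For each $i<I$, an inverter has input $a_i$ and target $a_{i+1}$.
\end{itemize}
If $y\notin Y_d$, a last inverter has input $a_I$ and target $f_y$.

The cells $a_I$ of $Y_d$ feed a \textsc{nor} circuit of inverters and cells of parameter $1$. In it, each cell is the input of at most one inverter and the target of at most two. Its outputs are the pool cells: each cell of a bucket computes the \textsc{or} of the bits of the selectors assigned to that bucket. Buckets assigned to no selector play no role and are ignored. Fan-out trees and \textsc{or} trees need $\mathcal O(1)$ cells per leaf, so the circuit has $\mathcal O(nL+LBb)=\mathcal O(nL)$ cells.

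\paragraph{Schedule.}
List the following states in order, and let $\nu$ give the $i$-th a probability proportional to $\omega^i$, for a very small $\omega>0$.
\begin{enumerate}
\item For each switch, inverter and selector, a new valve with that state as its input.
\item For each lock, a new valve with that lock as its input.
\item The valve $f_x$, then the inverters of the recorders of $Y_1,\dots,Y_d$ layer by layer, then the inverters of the circuit in topological order. Within a recorder, the inputs are taken in the order $u_L,\dots,u_1,a_0,a_1,\dots$.
\item The valves $f_y$ for $y\ne x$, and then a new valve on each head.
\item The selector $x$.
\end{enumerate}
We call these five groups \emph{stages}. Since $I=\mathcal O(\ln S)$, the construction uses $\mathcal O(dnL)$ states, which is at most $S$ for large $C_2$. Pad it with unreachable states.

Let $\bar Z_0=\{x\}$. For $j<d$, let $\bar Z_{j+1}$ be the set of samples of members of $\bar Z_j$. Thus $|\bar Z_j|\le m^j$ for $j\le d$. Let $\bar Z_{d+1}$ be the union of the buckets of members of $\bar Z_d$.

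\begin{lemma}\label{lem:program}
For large $S$, there are a bucket assignment and an $\omega$ with the following property for all small $\eta$. There is an event of probability at least $0.95$, independent of the \textsf{spread} outcomes after the $m$-th, on which there are sets $Z_j\subseteq\bar Z_j$ for $0\le j\le d+1$, with $Z_0=\{x\}$, such that when Stage~5 begins:
\begin{enumerate}
\item[(a)] All selectors, heads and spreaders are spent, and each \textsf{spread} has been played exactly $m$ times. Every delay state that has been entered is absorbing in the model. Later draws from Stages 1--4 return to $\home$ without entering the layers.
\item[(b)] The cells of $Z_{d+1}$ have had at most $M/2$ visits, and the other pool cells are spent.
\item[(c)] For $j\le d$, each $y\in Z_j$ has at least $3m/5$ of its samples in $Z_{j+1}$. Each $y\in Y_j\setminus\bar Z_j$ has at most $\chi m$ of its samples in $\bar Z_{j+1}$.
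\item[(d)] In the model, \textsf{proceed} leads from $y$ to $z_y$ with probability $\lambda_y/10$, where $|\lambda_y-1|\le\chi$. No bucket is assigned to more than $L$ members of $\bar Z_d$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:program}. \end{proof}

\begin{theorem}\label{thm:lower}
For each $d\ge0$ and $\gamma$ there are $C_d,\epsilon_d>0$ as follows. Suppose $\epsilon\le\epsilon_d$, $S\ge C_d$, $10\le A\le S$ and $m^d\le S/(C_d\ln S)$. Then on some \textsc{mdp}, with probability at least $0.9$, the number of mistakes of R-max is at least
\[
\frac{SAm}{C_d(\ln S)^{d+2}}\prod_{j=1}^d\frac S{m^j}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:easy} covers $d=0$ and $m<L$. Otherwise use the construction above, and consider Stage~5 on the event of Lemma~\ref{lem:program}.

\emph{Proceeding at $x$ is a mistake.} As $\eta\to0$, the true value of $\Del(r,\mu)$ tends to $rH$, and that of every counter tends to $0$. By backward induction on $j$, at $y\in Y_j$ we have $Q^*(y,\textsf{proceed})\to w_{j+1}c_j$ and $V^*(y)\to w_jc_j$. The gap at $x$ tends to $g_0c_0$. So if $\epsilon_d\le g_0c_0/2$ and $\eta$ is small, each play of \textsf{proceed} at $x$ is a mistake.

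\emph{Values in the model.} For $y\in Y_j$ put $v(y)=V(y)/c_j$. On the pool, $v$ is the indicator of being live. For a selector, let $\bar v(y)$ be the mean of $v$ over its samples. The heads are spent and have value $0$, so
\[
v(y)=\max\{w_j,\ \lambda_y\bar v(y)\},
\]
where the two terms belong to \textsf{quit} and \textsf{proceed}. In particular $w_j\le v(y)\le(1+\chi)^{d+1}\le2$. We prove two claims by backward induction from the pool.

First, $v=w_j$ on $Y_j\setminus\bar Z_j$, and the selectors there always quit. For the pool this is Lemma~\ref{lem:program}(b). For a selector, part (c) gives $\bar v(y)\le w_{j+1}+2\chi$, so
\[
\lambda_y\bar v(y)\le w_{j+1}+4\chi<w_{j+1}+g_j=w_j.
\]

Second, as long as all cells of $Z_{d+1}$ are live, $v\ge w_j+g_j$ on $Z_j$. This is clear for the pool. For a selector, part (c) gives
\[
\lambda_y\bar v(y)\ge w_{j+1}+\tfrac35g_{j+1}-2\chi\ge w_{j+1}+\tfrac12g_{j+1}=w_j+g_j .
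\]
Hence the agent proceeds at every visit to $x$ until some cell of $Z_{d+1}$ is spent.

\emph{The pool drains slowly.} Fix a pool cell. By the first claim, an excursion from $x$ can reach it only by passing through $\bar Z_1,\dots,\bar Z_{d-1}$, and then through one of at most $L$ members of $\bar Z_d$. All \textsf{spread} outcomes in Stage~5 are fresh. Given the past, this has probability at most
\[
\prod_{j=1}^{d-1}\frac{m^j}n\cdot\frac Ln\cdot\frac1{Lb}\ \le\ q:=\frac{2L}{\chi n}\prod_{j=1}^d\frac{m^j}n,
\]
where we used $b\ge4n/(BL)$ and $B\le5m^d/\chi$. An excursion visits the cell at most once. By the Chernoff bound, with probability at least $1-S\exp(-M/12)$, every pool cell receives fewer than $M/2$ visits in the first $\lfloor M/(4q)\rfloor$ excursions. Then $Z_{d+1}$ stays live, and each of these excursions begins with a mistake. Substituting $M$, $n$ and $L$ gives the bound.
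\end{proof}

\subsection{The exact exponent}

The two bounds match, which gives the main result.

\begin{theorem}\label{thm:main}
For every $\alpha>0$ and $\gamma$ there is $\epsilon_0>0$ such that, for fixed $\epsilon\le\epsilon_0$ and $\delta$, and all $m\ge S^\alpha$, the sample complexity of R-max is given by \eqref{eq:main}. For $m=\lceil S^\alpha\rceil$ it is $\widetilde\Theta(A\,S^{E(\alpha)})$, where
\[
E(\alpha)=1+\alpha+\sum_{j\ge1}\max\{0,1-j\alpha\}.
\]
\end{theorem}

\begin{proof}
Take $D=\lfloor1/\alpha\rfloor+1$ in Theorem~\ref{thm:upper}. Then $\Lambda=\Theta(m/\ln S)$, which exceeds $S^{1/D}$ for large $S$, and the upper bound follows.

For the lower bound, apply Theorem~\ref{thm:lower} with the largest $d\le1/\alpha$ for which $m^d\le S/(C_d\ln S)$. The factors of \eqref{eq:main} with $d<j\le1/\alpha$ are $\mathcal O(\ln S)$, and those with $j>1/\alpha$ equal $1$.
\end{proof}

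\begin{corollary}
For each fixed $D$, R-max with $m=\lceil9J\kappa S^{1/D}\rceil$ is \textsc{pac}. R-max is not \textsc{pac} under any rule that gives $m=S^{o(1)}$ whenever $A,\gamma,\epsilon,\delta$ are fixed.
\end{corollary}

\begin{proof}
For fixed $D$, the bound in Theorem~\ref{thm:upper} is polynomial in all parameters. If $m=S^{o(1)}$, then for every $d$, Theorem~\ref{thm:lower} with $A=10$ and $\epsilon=\epsilon_d$ gives at least $S^{d+1-o(1)}$ mistakes. No single polynomial exceeds all of these.
\end{proof}

\subsection{The hybrid}

\begin{theorem}\label{thm:hybrid}
There is $C=C(\epsilon,\delta,\gamma)$ such that, if $m_1,m_2\ge C\ln S$, the sample complexity of the hybrid is
\[
\Ot\Big(\min\Big\{SAm_1,\ SAm_2+\frac{Sm_1}{m_2}\Big\}\Big).
\]
The first bound also holds for $m_2=\infty$.
\end{theorem}

\begin{proof}
Put $r=H/\epsilon_1$, a constant. Each update lowers a nonnegative entry by at least $\epsilon_1$. So there are at most $SAr$ updates, and at most $1+SAr$ batches per pair.

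\emph{Optimism.} By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$ the following estimates are all accurate to within $\epsilon_1$: the estimate of $PV^*$ from each $\hat P_{s,a}$, and the estimates of $PV^*$ and $PV_{t_1}$ from each batch, where $t_1$ is its opening time. Induction over updates then gives $Q_t\ge Q^*$.

\emph{Type-1 updates.} Call the play at time $t$ \emph{bad} if $Q_t>R+\gamma PV_t+5\epsilon_1$ at the pair played. Suppose that the last completed batch of this pair opened at $t_1$. Values only decrease, so
\[
Q_t\le\bar u+2\epsilon_1\le R+\gamma PV_{t_1}+3\epsilon_1 .
\]
A bad play thus has $P(V_{t_1}-V_t)>2\epsilon_1$. In particular the table has changed, and the play belongs to the next batch. So if batch $i+1$ contains a bad play, $PV$ drops by more than $2\epsilon_1$ between the start of batch $i$ and the end of batch $i+1$. These windows are disjoint for $i$ of equal parity, and the total drop is at most $H$. Counting the first batch too, each pair has at most $(1+r)m_1$ bad plays.

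\emph{Type-2 updates.} Round $V_t$ down to multiples of $\epsilon_1$. By monotonicity, all the rounded functions of a run lie on one chain, produced from the initial function by at most $Sr$ single-coordinate decrements. There are at most $(S+1)^{Sr}$ such chains. Call a pair \emph{faulty} for a chain if $|(\hat P-P)f|>\epsilon_1$ for some $f$ on it. Pairs have independent stacks, so a fixed chain has at least $k$ faulty pairs with probability at most
\[
\big(2SA(1+Sr)\exp(-2m_2/r^2)\big)^k\le\exp(-km_2/r^2).
\]
With probability at least $1-\delta/4$, therefore, every chain has $\Ot(S/m_2)$ faulty pairs. A pair that is not faulty for the chain of the run satisfies, after $m_2$ plays,
\[
Q_t<R+\gamma\hat PV_t+2\epsilon_1\le R+\gamma PV_t+4\epsilon_1,
\]
so it has at most $m_2$ bad plays. The total number of bad plays thus obeys both bounds in the theorem.

\emph{Mistakes.} Flag $t$ if its play is bad or $Q_t\ne Q_{t-1}$. This adds at most $SAr$ timesteps. Summing the Bellman inequalities up to $\tau_t$ shows that the expected return at $t$ is at least
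\[
V_t(s_t)-5H\epsilon_1-Hh_t\ge V^*(s_t)-\epsilon/2-Hh_t.
\]
Apply Lemma~\ref{lem:count} with $\theta=\epsilon/(2H)$.
\end{proof}

\section{Comparison with the Parents}\label{sec:cmp}

Fix $A$, and take $m_1=\lceil S^\beta\rceil$ and $m_2=\lceil S^\alpha\rceil$ with $\beta>\alpha$ and $\epsilon$ small. By Theorem~\ref{thm:hybrid} and Lemma~\ref{lem:easy}(a), the exponent of $S$ for Delayed Q-learning is exactly $1+\beta$. For R-max it is exactly $E(\alpha)$. For the hybrid it is at most $1+\max\{\alpha,\beta-\alpha\}$, with equality when $\beta\le2\alpha$. Table~\ref{tab} gives examples.

\begin{table}[h]
\centering
\caption{Exponent of $S$ in the worst-case sample complexity}\label{tab}
\begin{tabular}{ccccc}
\toprule
$m_1$&$m_2$&Delayed Q-learning&R-max&Hybrid\\
\midrule
$S$&$S^{3/4}$&$2$&$2$&$7/4$\\
$S$&$S^{1/2}$&$2$&$2$&$3/2$\\
$S^{4/3}$&$S^{1/3}$&$7/3$&$7/3$&$\le2$\\
$S^{1/5}$&$S^{1/10}$&$6/5$&$28/5$&$11/10$\\
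\bottomrule
\end{tabular}
\end{table}

The experiment in \cite{ddq} tunes the parents to tie. Here a tie means $1+\beta=E(\alpha)$. At every tie with $0<\alpha<1$ we have $\beta\ge1>\alpha$, and the hybrid improves on both parents by at least $S^{\min\{\alpha,\beta-\alpha\}}$, up to logarithms. As in that experiment, the comparison is at equal thresholds. Delayed Q-learning with a logarithmic threshold is already nearly linear in $S$, and we claim no improvement over it.

\section{Conclusion}

The threshold of R-max determines how many layers of overfitting an environment can build on its samples, and \eqref{eq:main} gives the cost of each layer. A threshold of $\sqrt S$ attains the best exponent while storing only $\mathcal O(S^{3/2}A)$ transitions. Smaller powers give polynomials of growing degree, with $E(1/k)=(k+1)/2+1/k$, and subpolynomial thresholds lose the \textsc{pac} property. The overfitting is confined to few pairs, which is why sparing use of model-free updates removes it.

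The lower bounds are worst-case results and use very small transition probabilities. We have not optimized the dependence on $\epsilon$, $\delta$ and $\gamma$. The exact exponent of the hybrid for $m_1>m_2^2$ remains open.

\appendix

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $I_t$ indicate that at most $\zeta$ timesteps before $t$ are flagged. If $I_t=1$ and $\tau_t$ is finite, then $\tau_t$ is one of the first $\lfloor\zeta\rfloor+1$ flagged timesteps. Each of these contributes at most $H$ to $\sum_tI_t\gamma^{\tau_t-t}$. Hence $\mathbb E\sum_tI_th_t\le H(\zeta+1)$, and Markov's inequality gives the claim. \qed

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

(a) Fix $f$ with values in $[0,H]$. Pairs overfit $f$ independently, each with probability at most $2\exp(-2m\sigma^2)$. Since $m\sigma^2\ge120\iota$, for each integer $k\ge1$ the probability that at least $k$ pairs overfit is at most
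\[
\big(2SA\exp(-2m\sigma^2)\big)^k\le\exp(-km\sigma^2).
\]
For $k=\lceil(\ell+1)/(9J\Lambda)\rceil=\lceil(\ell+1)\kappa/m\rceil$ this is at most $\exp(-120\iota(\ell+1))$. There are at most $(1+JS(1+1/\sigma))^\ell\le\exp(\iota\ell)$ sketches with at most $\ell$ entries, each with $J+1\le\exp(\iota)$ iterates. Summing over integers $\ell\ge0$ bounds the failure probability by $\delta/4$.

(b) As $\rho$ is nondecreasing, it suffices to treat integer $k$. Fix a set $X$ of $k$ pairs. Let $\bar P$ be the average of their transition laws, and consider their $N=km$ independent samples. By the Chernoff bound, a fixed set of $\bar P$-measure at most $\sigma/4$ receives at least $\sigma N/2$ samples with probability at most $\exp(-\sigma N/12)$.

Let $U_0=\{s:\bar P(s)\le\sigma/(4S)\}$, a set of measure at most $\sigma/4$. Suppose that some $U$ satisfies both conditions of (b) at all pairs of $X$. Then $U$ receives at least $\sigma N$ samples, so $U_0$ or $U\setminus U_0$ receives at least $\sigma N/2$. The set $U\setminus U_0$ has measure at most $\rho(k)\le\sigma/4$. Its size is at most
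\[
\frac{4S\rho(k)}{\sigma}\le\frac{4N}{\kappa\sigma}=\frac{\sigma N}{30\iota},
\]
so there are at most $\exp(\sigma N/30)$ candidates for it. There are at most $(SA)^k\le\exp(\sigma N/120)$ choices of $X$. The total failure probability is therefore at most
\[
\sum_{k\ge1}2\exp(-\sigma km/24)\le\sum_{k\ge1}2\exp(-5\iota k)\le\delta/4. \qquad\qed
\]

\section{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

We start with an observation. Suppose that $G_i\le V$, that no pair at $s$ overfits $G_i$, and that the sketch has no entry for $(i,s)$. Then for every action, known or unknown,
\[
R+\gamma PG_i-\xi\le R+\gamma\hat PG_i\le R+\gamma\hat PV\le Q(s,a).
\]
Hence $G_{i+1}(s)\le V(s)$.

(a) By Lemma~\ref{lem:conc}(a), no pair overfits any iterate of the empty sketch. The observation gives $G_J\le V$. These iterates perform value iteration with a loss of at most $\xi$ per round, so $G_J\ge V^*-\gamma^JH-H\xi\ge V^*-2H\xi$.

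(b) Let $G$ be the last iterate of the given sketch. Put $U=\{h>\theta\}$ and $\theta'=\gamma\rho(k)\theta<1$. In the formulas below, $R$, $P$ and $\hat P$ are taken at $(s,\pi(s))$. If $h(s)\le\theta'$, this pair is known and $h(s)=\gamma Ph$. Markov's inequality then gives $P(U)\le\rho(k)$.

Let $O$ be the set of states with $h(s)\le\theta'$ whose greedy pair has $\hat P(U)\ge\sigma$ or overfits $G$. By Lemma~\ref{lem:conc}, each of the two conditions accounts for fewer than $k$ states. Thus $|O|<2k$, and $O$ is empty if $k=1$. For $s\notin O$ with $h(s)\le\theta'$, using $G\le V$,
\[
(\hat P-P)V\le(\hat P-P)G+\hat P(V-G)\le\xi+e+\sigma H,
\]
and therefore
\begin{equation}\label{eq:res}
V(s)\le R+\gamma PV+e+2\xi .
\end{equation}

Build a new sketch, with iterates $G'_i$, one round at a time. In round $i$, add an entry for each state that lies in $O$ or has a pair overfitting $G'_i$. The entry is $V(s)$ rounded down to a multiple of $\xi$. By the observation, $G'_i\le V$ for all $i$.

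Let $\ell_i$ be the number of entries added before round $i$. These entries form a sketch with $i$-th iterate $G'_i$. Lemma~\ref{lem:conc}(a) thus gives $\ell_{i+1}\le\ell_i+2k+(\ell_i+1)/(9J\Lambda)$, and so
\[
\ell_J+1\le\Big(1+\frac1{9J}\Big)^J(1+2kJ)\le9Jk.
\]

Put $\Delta_i=V-G'_i\in[0,H]$. If $h(s)\le\theta'$, then
\begin{equation}\label{eq:rec}
\Delta_{i+1}(s)\le\gamma P\Delta_i+e+3\xi .
\end{equation}
Indeed, the left side is at most $\xi$ if $s$ has an entry in round $i$, and otherwise \eqref{eq:res} applies. By induction on $i$, at every state,
\[
\Delta_i\le\gamma^iH+H(e+3\xi)+Hh/\theta' .
\]
This is trivial where $h>\theta'$. Elsewhere it follows from \eqref{eq:rec}, $h=\gamma Ph$ and $\gamma H+1=H$. On $\{h\le\sigma\theta'\}=\{h\le\theta^+\}$ we conclude that $\Delta_J\le2\xi+H(e+3\xi)\le6He$.

(c) Here $O$ is empty, so \eqref{eq:res} holds wherever $h\le\theta'$. At those states $W=R+\gamma PW$. The constant sequence $\Delta_i=V-W\le H$ thus satisfies \eqref{eq:rec}, and the same induction applies. \qed

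\section{Proof of Lemma~\ref{lem:easy}}\label{app:easy}

Let $\home=\Del(0,\nu)$, with $\nu$ uniform on $S-3$ decision states of reward zero. These share two further delay states. Action~1 leads to $\Del(1/2,\home)$ with probability $p_0$, and to $\home$ otherwise. Every other action leads to $\Del(p_0/4,\home)$. As $\eta\to0$, the advantage of action~1 tends to $\gamma Hp_0/4\ge p_0/4$. So for $\epsilon\le p_0/8$ and small $\eta$, playing any other action is a mistake. Each decision state is visited infinitely often.

(a) Take $p_0=1$. At a decision state, an entry of $Q$ equals $H$ until its pair has been played $m$ times (for the hybrid, $\min\{m_1,m_2\}$ times). It then falls below $H$, because all targets are at most $\gamma H=H-1$. A greedy agent therefore plays every action at least that often.

(b) Take $p_0=1/(4C)$. The first $m$ outcomes of action~1 at a given state are all $\home$ with probability $(1-p_0)^m\ge S^{-1/2}$. For large $S$ and small $\eta$, with probability at least $0.9$, this happens at some state and all three delay states are absorbing in the model. At that state, action~1 eventually has model value $0$ while the others have positive value. It is never played again. \qed

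\section{Proof of Lemma~\ref{lem:program}}\label{app:program}

For a delay state, let the stacks of its actions record only ``stay'' or ``leave'', and give the state a separate i.i.d.\ list of destinations. For the delay state behind a switch, call these destinations the \emph{loop decisions} of the cell. Each is a return or a departure. Apart from cycles through $\home$, the only cycles in the \textsc{mdp} are delay loops and cell loops. Hence the agent returns to $\home$ infinitely often, almost surely.

\paragraph{The good event.}
For now, assign buckets independently and uniformly. We require the following.
\begin{enumerate}
\item[(E1)] The first $m$ probes of each inverter hit its input at least $3pm/4$ times and each target at most $m/5$ times. Each selector has $|\lambda_y-1|\le\chi$.
\item[(E2)] Take any cell other than a marker, with parameter $\phi$. After its first $m$ loop decisions, the next $\lceil M/2\rceil-1$ contain at least $\phi M/4$ departures, and the next $M$ contain at most $2\phi M-1$. If it is the input of an inverter, probes $m+1,\dots,m+\lceil100\phi M\rceil$ of that inverter hit it fewer than $\phi M/4$ times and hit each target at least $4\phi M$ times.
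\item[(E3)] In each recorder, counting from probe $m+1$, at least $L/2$ of the inverters on the markers hit their target before their input.
\item[(E4)] For $j\le d$, each state of $Y_{j+1}$ occurs at most $2m$ times among all the samples of $Y_j$. Each $y\in Y_j\setminus\bar Z_j$ has at most $\chi m$ samples in $\bar Z_{j+1}$. No bucket is assigned to more than $L$ members of $\bar Z_d$.
\item[(E5)] For a number $T\ge2M$, probes $m+1,\dots,m+T$ of each inverter hit its input at least $M$ times. Each member of the schedule is drawn at least $T$ times before any later member is drawn.
\item[(E6)] The first $m$ outcomes of every action of every delay state are ``stay''. The first $2M$ loop decisions of each marker are returns.
\end{enumerate}

Conditions (E1)--(E4) consist of $\mathcal O(S)$ Chernoff bounds, each failing with probability at most $\exp(-cL)$ for some $c=c(d)>0$. For (E1) and (E2), use $m\ge L$ and $\phi M\ge L/4$. In (E3), each inverter succeeds independently with probability $0.1/(0.1+p)>0.99$.

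Consider (E4) for $j<d$. A state occurs at most $m$ times in expectation. Given $\bar Z_j$, the samples of $y\notin\bar Z_j$ are independent of $\bar Z_{j+1}$, which has density at most $\chi/4$ in $Y_{j+1}$.

For $j=d$, a Chernoff bound first limits each bucket to $2n/B+L$ selectors. A cell then occurs at most $m(2n/B+L)/(Lb)\le m$ times in expectation. The assignment is independent of $\bar Z_d$, so a bucket receives at most $m^d/B\le\chi/4$ members of $\bar Z_d$ in expectation. Given the buckets of $\bar Z_d$, each bucket of a selector $y\notin\bar Z_d$ lies in $\bar Z_{d+1}$ independently with probability at most $\chi/4$. With the stated probability at most $\chi L/2$ of them do, and then at most $\chi m$ samples of $y$ do.

Choose $C_1$ large, then $T$ large, then $\omega$ and $\eta$ small. All six conditions hold together with probability at least $0.95$. By averaging, we can fix an assignment for which this is so. None of the conditions involves a \textsf{spread} outcome after the $m$-th. They give part (d) and the second half of part (c). The rest of the argument is deterministic.

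\paragraph{Local behaviour.}
By (E6), a delay state is spent before it is first left. Thereafter $\Del(r,\mu)$ is absorbing in the model, with value $rH$. A spent counter therefore has value $0$.

At a spent valve, \textsf{pass} has value $\gamma(1+\gamma)H/2$. The value of \textsf{probe} is $\gamma H$ if the input is live, and at most $\gamma^2H$ otherwise. At a spent inverter, \textsf{pass} has value $\gamma pH/2$. The value of \textsf{probe} is at least $3\gamma pH/4$ if the input is live, and $0$ otherwise. All other actions have value $0$. So a spent valve or inverter probes if its input is live, and passes otherwise. A spent selector with a live head plays \textsf{mark}, whose value $\gamma H$ exceeds that of its other actions.

Call a scheduled valve or inverter \emph{finished} when it and its input are both spent. Later draws of it just pass and return to $\home$. A valve finishes within $2M$ draws. An inverter, which is spent in Stage~1, finishes within $T$ draws. By (E5), the members of the schedule thus run to completion one at a time, in order.

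\paragraph{Stages 1 and 2.}
Consider Stage~1 for as long as all locks and heads are live. A valve of this stage probes at most $M$ times. Each inverter is entered only from its own valve, so it is visited at most $M$ times and probes at most $m$ times. Each switch passes at most $m$ times, and each selector proceeds at most $m$ times. This gives the following counts.
\begin{itemize}
\item A spreader $z_y$ is visited at most $2m/5$ times. By (E1), at most $m/5$ visits come from $y$ and at most $m/5$ through $f_y$.
\item A selector is visited at most $M+2m$ times by (E4). Its head is therefore visited at most $3m$ times.
\item A cell is visited at most $5m$ times. At most $m$ visits come from its switch, and at most $m$ from the inverter of which it is the input. The remaining sources give at most $3m$: they are a head, or a preceding cell and one inverter, or two inverters and the spreaders.
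\item A switch is visited at most $M+5m$ times. Its lock is therefore visited at most $6m$ times.
\end{itemize}
Since $M\ge10m$, no lock or head becomes spent, and the counts hold throughout Stage~1. At its end all switches, inverters and selectors are spent. Each switch has passed exactly $m$ times, each inverter has probed exactly $m$ times, and each cell has had at most $M/2$ visits.

Stage~2 spends the locks and enters no cell. From then on every switch passes. By (E6), one arrival at a marker spends it and all later markers of its recorder. For any other cell, between $M/2$ and $M$ visits remain. By (E2), spending it takes more than $\phi M/4$ and at most $2\phi M$ arrivals.

\paragraph{Inverters.}
If the input of an inverter is spent when its turn comes, the inverter sends nothing. Suppose instead that its input is a cell of parameter $\phi$, other than a marker, with no arrivals since Stage~1. By (E2), the inverter keeps probing until each target has had at least $4\phi M$ arrivals. This spends any target cell of parameter at most $2\phi$. By induction along the schedule, the amplifiers and the circuit therefore compute \textsc{nor} as intended, provided that each $a_0$ is either spent or has had no arrivals since Stage~1.

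\paragraph{Recorders.}
For $1\le j\le d$, let $Z_j$ be the set of selectors in $Y_j$ visited during Stage~3. These visits come from the spreaders of $Y_{j-1}$, so they precede the turns of the recorders of $Y_j$.

If $y\in Z_j$, it plays \textsf{mark}, and all its markers are spent. Their inverters send nothing, so $a_0$ has no arrivals. If $y\notin Z_j$, each marker is still live at its turn, because the markers are read from last to first. By (E3), at least $L/2$ arrivals reach $a_0$ through the relays, and these spend it. Since $I$ is even, $a_I$ is live at its turn exactly when $y\in Z_j$.

\paragraph{Stages 3 and 4.}
Let $j<d$. During Stage~3, the valve $f_y$ of $y\in Y_j$ is visited at least $2M$ times if $y\in Z_j$, and not at all otherwise. In the first case it spends $z_y$. The remaining spreaders are spent by their valves in Stage~4.

No spreader receives a surplus visit. Indeed, when $z_y$ becomes spent, $f_y$ has probed at least $M-m/5\ge m$ times, so it never probes again. Also, no selector proceeds while its head is live. Each \textsf{spread} is thus played exactly $m$ times. By (E4) each head then has at most $3m$ visits, so the heads do stay live until the last part of Stage~4 spends them. This proves (a).

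For $j<d$, every member of $Z_{j+1}$ is a sample of a member of $Z_j$, so $Z_{j+1}\subseteq\bar Z_{j+1}$ by induction. At most $2m/5$ samples of a selector $y\in Z_j$ were drawn in Stage~1. The rest were drawn in Stage~3 and lie in $Z_{j+1}$. Define $Z_{d+1}\subseteq\bar Z_{d+1}$ as the union of the buckets of $Z_d$. It contains all samples of members of $Z_d$. This proves (c).

Finally, the circuit spends the pool cells outside $Z_{d+1}$, and after Stage~1 it sends nothing to those inside. The latter receive at most $2m/5$ visits from inverters and at most $2m$ from spreaders. The total is below $M/2$, which proves (b). \qed

\end{document}
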